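# The Worst-Case Efficiency of Rosenbaum's Rank-based Estimator over All Finite Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a completely randomized experiment with a constant treatment effect, Rosenbaum's rank-based estimator has efficiency at least 0.864 relative to the difference in means, provided that the potential outcomes resemble a sample from a density on the scale $N^{-1/2}$. Randomization does not guarantee such a resemblance. We determine the worst case when the potential outcomes are arbitrary. The largest ratio of the two mean squared errors converges to $(125/108)\kappa\approx1.542$, where $\kappa\approx1.3325$ is the largest second moment of a standard normal variable rounded to a lattice $c\mathbb Z$. The uniform efficiency bound is therefore about 0.648. The main step is an extremal theorem for pair correlation functions, whose unique maximizer is a lattice. We also show that the constant 0.864 holds uniformly under the loss $|x|^p$ exactly when $p\le1$, extend the bound to regression adjustment, and give a modified estimator that recovers 0.864 in mean squared error over all populations.

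**Keywords:** Causal inference, Hodges–Lehmann estimator, least favorable population, pair correlation, randomization inference, uniform efficiency.

## 1 Introduction

Randomization inference treats the potential outcomes as fixed numbers, and its validity does not depend on what those numbers are. Efficiency comparisons, however, are usually made for populations that imitate a smooth distribution. It is natural to ask what efficiency can be guaranteed by the design alone.

We study this question for the estimator of Rosenbaum (1993), which inverts the Wilcoxon rank-sum test in the manner of Hodges and Lehmann (1963). Ghosh, Deb, Karmakar and Sen (2022) developed its design-based theory. Their Assumption 1 requires the number of pairs of control potential outcomes within distance $hN^{-1/2}$ to be asymptotically linear in $h$, and it yields asymptotic normality. For outcomes drawn from a fixed density they obtain the efficiency bound $108/125=0.864$ of Hodges and Lehmann (1956). Their revision (Ghosh et al., 2026, Theorems 2.5 and 3.5) covers deterministic populations satisfying a smoothness condition on the scale $N^{-1/2}$, as well as regression adjustment. For independent samples, Fan, Lou and Yu (2023) give nonasymptotic bounds whose constants depend on a density.

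Some such condition is needed, because a median of differences inherits the granularity of the data. This effect is familiar for grouped observations (see, e.g., Padmanabhan, 1977). What has not been determined, to our knowledge, is how large the loss can be, or whether some irregular clustering of the outcomes is more harmful than rounding. We answer both questions.

### 1.1 Summary of our contributions

Our main result, Theorem 2.2, gives the limit of the worst-case ratio of mean squared errors. The supremum over populations is taken before the limit in $N$, and no moment, smoothness or tie condition is imposed. The theorem also characterizes the least favorable sequences of populations, and it gives the same constant in the classical two-sample shift model.

We read Assumption 1 of Ghosh et al. (2022) as a pair correlation condition, of the kind studied in uniform distribution theory (Aistleitner, Lachmann and Pausinger, 2018; Hauke and Zafeiropoulos, 2021). Without it, the limiting risk is a convex functional of a pair correlation function. Theorem 2.1, our main technical contribution, shows that a lattice is the global maximizer of this functional.

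Theorem 2.3 identifies absolute error as the last power loss for which the classical constant holds uniformly. Section 3 treats regression adjustment. Section 4 restores 0.864 under squared error by averaging the central pairwise differences. All proofs are in Appendices A–C.

## 2 Efficiency without regression adjustment

Of $N$ subjects, $m$ are chosen for treatment by simple random sampling without replacement, and $n=N-m$ are controls. Throughout, $m/N\to\lambda\in(0,1)$. The responses are $Y_i=b_i+\tau Z_i$, where $Z_i$ is the treatment indicator. The vector $\boldsymbol b\in\mathbb R^N$ of control potential outcomes is fixed and nonconstant, and it may change arbitrarily with $N$. Rosenbaum's estimator is
$$\hat\tau^R=\operatorname{median}\{Y_i-Y_j: Z_i=1,\ Z_j=0\}.$$
We use this formula whether or not there are ties. The difference in means $\hat\tau_{\rm dm}$ is unbiased with variance $NS^2/(mn)$, where $S^2=(N-1)^{-1}\sum_i(b_i-\bar b)^2$. Our object is
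$$r_N(\boldsymbol b)=\frac{\mathbb E(\hat\tau^R-\tau)^2}{\operatorname{Var}(\hat\tau_{\rm dm})}.$$
Set
$$\rho=\frac{3}{5\sqrt5},\qquad v_N=\Big(\frac{N}{12mn}\Big)^{1/2},\qquad s_N=\frac{Sv_N}{\rho},\qquad T_N=\frac{\hat\tau^R-\tau}{s_N}.$$
Then $s_N^2=\frac{125}{108}\operatorname{Var}(\hat\tau_{\rm dm})$ is the largest variance allowed by the classical bound, and $r_N(\boldsymbol b)=\frac{125}{108}\mathbb ET_N^2$.

Let $\xi$ be standard normal. For $u\ge0$, write $\Psi(u)=\mathbb P(|\xi|>u)$ and $w(u)=-\Psi'(u)=\sqrt{2/\pi}\,e^{-u^2/2}$.

### 2.1 Pair correlations of the potential outcomes

Define the pair correlation function
$$K_N(t)=\frac1{2v_NN^2}\sum_{i,j=1}^N\mathbf 1\{|b_i-b_j|\le ts_N\},\qquad t\ge0.$$
Convergence of $K_N$ will mean convergence at every positive continuity point of the limit.

**Definition 1** (Admissible function). A nondecreasing, right-continuous $K:[0,\infty)\to[0,\infty)$ is *admissible* if the even function $\Delta(t)=\int_0^{|t|}K-t^2/2$ satisfies
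$$|\Delta(t+c)+\Delta(t-c)-2\Delta(t)|\le2\Delta(c)\qquad\text{for all }t,c\in\mathbb R.\tag{2.1}$$

In particular $\Delta\ge0$, and so $K(t)\ge t/2$. For $u\ge0$, let $Q(u)\le 2u$ be the length of $\{t\ge0:K(t)<u\}$, and extend $Q$ to an odd function. Put
$$J_p(K)=\mathbb E|Q(\xi)|^p=\int_0^\infty pt^{p-1}\Psi(K(t))\,dt.$$
For $K\equiv\infty$, put $Q\equiv0$ and $J_p(K)=0$.

The next two propositions reduce our question to a variational problem (see Appendices B.1 and B.2 for proofs).

**Proposition 2.1** (Compactness). *Every sequence of populations has a subsequence along which $K_N\to K$, where $K$ is admissible or identically infinite.*

**Proposition 2.2** (Convergence of risks). *Along such a subsequence, $T_N\xrightarrow{d}Q(\xi)$ and $\mathbb E|T_N|^p\to J_p(K)$ for every $p>0$.*

Two examples matter most. Under Assumption 1 of Ghosh et al. (2022), with $S$ converging to a positive limit, $K$ is linear. Since $\Delta\ge0$, its slope is at least one, which is the 0.864 bound. The second example is the *lattice function*
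$$K^{(c)}(t)=c\big(\lfloor t/c\rfloor+\tfrac12\big),\qquad c>0,$$
for which $Q$ rounds to the nearest multiple of $c$. Write
$$M(c)=J_2(K^{(c)})=c^2\sum_{k\ge0}(2k+1)\Psi\big((k+\tfrac12)c\big),\qquad\kappa=\max_{c>0}M(c).$$
The maximum exists because $M$ is continuous, tends to $1$ as $c\to0$ and to $0$ as $c\to\infty$, and has $M(2.3)>1$. Lattice functions arise from rounded outcomes (see Appendix B.3 for a proof).

**Proposition 2.3** (Rounded populations). *Let $f$ be a density with variance one and $I=\int f^2<\infty$. Let the $b_i$ be independent draws from $f$, rounded to the nearest multiple of $cv_N/I$. Then, in probability, $K_N(t)\to K^{(c)}(tI/\rho)$ at each continuity point, and $r_N(\boldsymbol b)\to M(c)/(12I^2)$.*

The density $f_0(x)=\frac3{4\sqrt5}(1-x^2/5)_+$ has variance one and $I=\rho$. Hence every $K^{(c)}$ is the limit for some sequence of populations, and is admissible.

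### 2.2 Worst-case mean squared error

No other arrangement of the outcomes is as unfavorable as a suitably spaced lattice (see Appendix B.4 for a proof).

**Theorem 2.1** (The lattice is extremal). *The function $M$ has a unique maximizer $c_*$. Every admissible $K$ satisfies $J_2(K)\le\kappa$, with equality if and only if $K=K^{(c_*)}$.*

Evaluating $M$ gives $c_*\approx2.333$ and $\kappa\approx1.3325$. Our main result follows (see Appendix B.5 for a proof).

**Theorem 2.2** (Exact worst-case efficiency). *We have*
$$\lim_{N\to\infty}\ \sup_{\boldsymbol b}\ \frac{\mathbb E(\hat\tau^R-\tau)^2}{\operatorname{Var}(\hat\tau_{\rm dm})}=\frac{125}{108}\,\kappa\approx1.542.\tag{2.2}$$
*A sequence of populations attains this limit if and only if $K_N\to K^{(c_*)}$.*

*The limit (2.2) also holds when the $b_i$ are i.i.d., both risks are unconditional, and the supremum is over all distributions with finite positive variance.*

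**Remark 2.1** (The size of the unfavorable grid). The bound is attained by rounding $f_0$ to a grid whose mesh is about 2.51 standard errors of $\hat\tau_{\rm dm}$. In a balanced experiment with 1000 subjects this is about $0.16S$, an ordinary resolution for an integer-valued score. For normal outcomes rounded to their own worst grid, the limiting efficiency is $3/(\pi\kappa)\approx0.717$, in place of $3/\pi\approx0.955$.

**Remark 2.2** (Ties are not the cause). The function $r_N$ is continuous on nonconstant vectors. The supremum in (2.2) is therefore unchanged if the outcomes must be distinct.

### 2.3 Other loss functions

Under the loss $|x|^p$, the classical guarantee says that the risk is asymptotically no larger than that of a $\mathcal N(0,s_N^2)$ error. The next result determines when this is true uniformly (see Appendix B.6 for a proof).

**Theorem 2.3** (Absolute error is the threshold). *If $0<p\le1$, then $\lim_N\sup_{\boldsymbol b}\mathbb E|T_N|^p=\mathbb E|\xi|^p$. If $p>1$, then $\liminf_N\sup_{\boldsymbol b}\mathbb E|T_N|^p>\mathbb E|\xi|^p$.*

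## 3 Efficiency with regression adjustment

Let $X$ be a fixed covariate matrix of rank $d_N$ that includes a constant column, and let $P$ be the projection onto its column space. Rosenbaum (2002) forms the residuals $\boldsymbol e(\tau')=(I-P)(\boldsymbol Y-\tau'\boldsymbol Z)$. The estimator $\hat\tau^R_{\rm adj}$ is the value of $\tau'$ at which the number of treated–control pairs $(i,j)$ with $e_i(\tau')>e_j(\tau')$ crosses $mn/2$, with the usual midpoint convention. If this count is not monotone, or does not cross, the estimator may be defined arbitrarily. For that reason we truncate the loss.

Put $\tilde{\boldsymbol b}=(I-P)\boldsymbol b$ and $V_N=N\|\tilde{\boldsymbol b}\|^2/\{mn(N-1)\}$. With a constant effect, and under the conditions of Lin (2013), $V_N$ is the asymptotic variance of Lin's estimator. The following bound is proved in Appendix B.7.

**Theorem 3.1** (Uniform bound after adjustment). *If $d_N\max_iP_{ii}\to0$, then for every $B<\infty$,*
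$$\limsup_{N\to\infty}\ \sup_{\boldsymbol b:\,\tilde{\boldsymbol b}\ne0}\ \mathbb E\min\Big\{\frac{(\hat\tau^R_{\rm adj}-\tau)^2}{V_N},\,B\Big\}\le\frac{125}{108}\,\kappa.$$
*No smaller constant is valid for all such covariates and all $B$.*

## 4 Restoring the 0.864 bound

Let $\mathcal D$ be the quantile function of the $mn$ treated-minus-control differences. For $0<L<1/(2v_N)$, define
$$\hat\tau^{(L)}=\int_{-L}^L\mathcal D\big(\tfrac12+yv_N\big)\,\pi_L(y)\,dy,\qquad\pi_L(y)=\frac{L-|y|}{L^2}.$$
This is a two-sample version of the generalized L-statistics of Serfling (1984). It requires no estimate of scale and uses only differences whose quantile levels are within $Lv_N$ of $1/2$. Let $r_N^{(L)}=\sup_{\boldsymbol b}\mathbb E(\hat\tau^{(L)}-\tau)^2/\operatorname{Var}(\hat\tau_{\rm dm})$. The next result is proved in Appendix B.8.

**Theorem 4.1** (Uniform efficiency 0.864). *For every fixed $L>0$,*
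$$\frac{125}{108}\le\liminf_N r_N^{(L)}\le\limsup_N r_N^{(L)}\le\frac{125}{108}\Big(1+\frac2{L^2}+\frac5{3L^4}\Big).$$
*Consequently there is a sequence $L_N\to\infty$, with $L_Nv_N\to0$, such that $r_N^{(L_N)}\to125/108$.*

## 5 Discussion

With no information about the potential outcomes, the large-sample price of using Rosenbaum's estimator is an increase of at most about 54% in mean squared error. The constant has two factors. The factor $125/108$ comes from the overall shape of the population, and $\kappa$ comes from its arrangement on the scale of a standard error. A small change in the estimator removes the second factor.

Our results assume a constant effect and give no rate of convergence in (2.2). We have not determined the sharp constant for $p>1$ other than $p=2$. The corresponding question for normal scores is also left open.

# Appendices A–C

## A Main technical tools

We use three published results.

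1. (Hodges and Lehmann, 1956.) A density $f$ with variance $\sigma^2<\infty$ satisfies $\int f^2\ge\rho/\sigma$.
2. (von Neumann and Schoenberg, 1941.) Let $A$ be continuous and even, with $A(0)=0$. Suppose that $\sum_{i,j}x_ix_jA(t_i-t_j)\le0$ whenever $\sum_ix_i=0$. Then
$$A(t)=\frac{\gamma t^2}2+\int_{(0,\infty)}(1-\cos zt)\,\nu(dz)\tag{A.1}$$
for some $\gamma\ge0$ and some positive measure $\nu$ with $\int\min(1,z^2)\,d\nu<\infty$.
3. (Mann and Whitney, 1947.) The variable $\xi_N=v_N^{-1}\{\frac12-\frac1{mn}\sum_{i<j}Z_i(1-Z_j)\}$ converges in law to $\xi$.

For admissible $K$, write $A(t)=\int_0^{|t|}K$. For $u\ge0$, define
$$G(u)=\frac{u^2}2-\int_0^uQ.$$
By Fubini's theorem, $\int_0^uQ=\int_0^\infty(u-K)_+=\max_{t\ge0}\{ut-A(t)\}$. Therefore
$$G(u)=\min_{t\ge0}\big\{\Delta(t)+\tfrac12(t-u)^2\big\},\tag{A.2}$$
and the minimum is attained at $t=Q(u)$. Since $\Delta\ge0$, almost everywhere
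$$G'(u)=u-Q(u),\qquad\tfrac12G'(u)^2\le G(u)\le\tfrac12u^2.\tag{A.3}$$

Because $J_2$ is convex in $K$, first-order conditions do not identify its maximum. Instead, we compare each $K$ with the lattice whose spacing $c$ is the point where $K$ reaches $7/4$. On $[0,c)$, a departure from that lattice lowers the risk. Beyond $c$ it may raise the risk, but (A.3) makes the bound affine in $G$, and (2.1) controls the increase in terms of the departure on $[0,c)$.

## B Proofs of the main results

### B.1 Proof of Proposition 2.1

Helly's theorem gives a subsequential limit $K$ with values in $[0,\infty]$. Let $F_N$ be the empirical distribution function of the $b_i/s_N$. Then
$$A_N(t):=\int_0^{|t|}K_N=\frac1{2v_N}\int\{F_N(x+t)-F_N(x)\}^2dx,\tag{B.1}$$
because both sides equal $(2v_NN^2)^{-1}\sum_{i,j}(|t|-|b_i-b_j|/s_N)_+$. This identity, and its use for lower bounds, are standard in pair correlation theory; see Hauke and Zafeiropoulos (2021, Lemmas 9 and 10) and Aistleitner et al. (2018).

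By (B.1), $A_N(t-t')$ is a squared Hilbert space distance. Thus $A_N$ satisfies the hypothesis of (A.1), and $A_N(kt)\le k^2A_N(t)$ for integers $k$. Also $K_N(t)\le A_N(2t)/t$. If $K$ is finite at one positive point, it follows that $K_N$ is locally bounded uniformly in $N$. Then $K$ is finite, $A_N\to A$, and $A$ has the form (A.1).

For $t>0$, the function $\{F_N(\cdot+t)-F_N\}/t$ is a density with variance at most $\rho^2/v_N^2+t^2/12$. The Hodges–Lehmann inequality gives
$$A_N(t)\ge\frac{t^2\rho}{2v_N(\rho^2/v_N^2+t^2/12)^{1/2}}\longrightarrow\frac{t^2}2.$$
By dominated convergence, $\gamma=\lim_{t\to\infty}2A(t)/t^2\ge1$. Finally,
$$\Delta(t+c)+\Delta(t-c)-2\Delta(t)=(\gamma-1)c^2+2\int\cos(zt)(1-\cos zc)\,\nu(dz),$$
and the absolute value of the right side is at most $2\Delta(c)$. ∎

### B.2 Proof of Proposition 2.2

Label the subjects so that $b_1\le\dots\le b_N$, and put
$$U_N(t)=\frac1{mn}\sum_{i,j}Z_i(1-Z_j)\mathbf 1\{b_i-b_j\le ts_N\}.$$
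Let $T_N(y)$ be any $(\frac12+yv_N)$-quantile of this distribution function, so that $T_N$ is a version of $T_N(0)$. Fix $L>0$.

**Uniform tails.** For $t\ge0$, counting pairs gives $\mathbb EU_N(t)\ge\frac12+v_N(K_N(t)-1)$. Exchanging a treated and a control subject changes $U_N(t)$ by at most $N/(mn)$. Reveal the $m$ treated subjects one at a time and apply Azuma's inequality. Doing the same for $-\boldsymbol b$, we obtain
$$\mathbb P\Big(\sup_{|y|\le L}|T_N(y)|>t\Big)\le2\exp\Big\{-\frac n{24N}\big(K_N(t)-L-1\big)_+^2\Big\}.\tag{B.2}$$

At least three quarters of the outcomes lie within $2S$ of $\bar b$. For $0<x\le S$, cover this range by at most $5S/x$ intervals of length $x$. By the Cauchy–Schwarz inequality, at least a fraction $x/(9S)$ of all ordered pairs are within distance $x$. Hence $K_N(t)\ge\frac1{18}\min(t/\rho,1/v_N)$.

Moreover $|b_i-b_j|\le\sqrt{2N}S$, so $|T_N(y)|\le CN$. For $1\le t\le CN$, the preceding lower bound is at least a constant multiple of $\sqrt t$. Thus, for all large $N$, all $\boldsymbol b$ and all $t\ge0$,
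$$\mathbb P\Big(\sup_{|y|\le L}|T_N(y)|>t\Big)\le C_1e^{-t/C_1},\qquad C_1=C_1(L,\lambda).\tag{B.3}$$

**The limit.** If $K\equiv\infty$, then (B.2) gives convergence to zero. Otherwise we use the decomposition of Ghosh et al. (2022, Proposition B.1 and Lemma D.7).

Let $t\ne0$, with $K$ continuous at $|t|$. For $t>0$, let $\mathcal E$ be the set of pairs $i>j$ with $b_i-b_j\le ts_N$. For $t<0$, let it be the set of pairs $i<j$ with $b_j-b_i<|t|s_N$. Then
$$U_N(t)=\tfrac12-v_N\xi_N+\operatorname{sgn}(t)\frac W{mn},\qquad W=\sum_{(i,j)\in\mathcal E}Z_i(1-Z_j).$$
Here $|\mathcal E|=N^2v_N\{K(|t|)+o(1)\}$ and $\mathbb EW/(mn)=|\mathcal E|/\{N(N-1)\}$. A pair shares an index with $O(N)$ others, and summands with disjoint indices have covariance $O(1/N)$. Therefore $\operatorname{Var}W=O(N|\mathcal E|)=o(m^2n^2v_N^2)$, and
$$\{U_N(t)-\tfrac12\}/v_N=-\xi_N+\operatorname{sgn}(t)K(|t|)+o_P(1).$$

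By Skorokhod's representation we may assume almost sure convergence on a countable dense set of such $t$. Inverting these monotone functions gives $T_N(y)\to Q(\xi+y)$ whenever $Q$ is continuous at $\xi+y$. By monotonicity in $y$ and dominated convergence, we conclude that
$$T_N\xrightarrow{d}Q(\xi),\qquad\int_{-L}^LT_N(y)\pi_L(y)\,dy\xrightarrow{d}\int_{-L}^LQ(\xi+y)\pi_L(y)\,dy.\tag{B.4}$$
All absolute moments converge by (B.3). ∎

### B.3 Proof of Proposition 2.3

Let $h=cv_N/I$, and let $f_h$ be the average of $f$ over the rounding cells. Since $f_h\to f$ in $L^2$, for each fixed integer $l$,
$$h^{-1}\mathbb P(b_1-b_2=lh)=\int f_h(x)f_h(x+lh)\,dx\to I.$$
The fraction of distinct pairs within distance $kh$ is thus a U-statistic with mean $(2k+1+o(1))cv_N$. Its variance is at most $2/N$ times its mean, which is $o(v_N^2)$. Since $S\to1$ in probability, $ts_N/h\to tI/(\rho c)$, and the first claim follows. Proposition 2.2, applied along almost surely convergent subsequences, gives $r_N(\boldsymbol b)\to\frac{125}{108}(\rho/I)^2M(c)=M(c)/(12I^2)$. ∎

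### B.4 Proof of Theorem 2.1

Write $J=J_2(K)$, and set
$$u_0=7/4,\qquad\beta=w(1)/4>0.12,\qquad c=Q(u_0).$$
Then $K<u_0$ on $[0,c)$ and $K\ge u_0$ on $[c,\infty)$. For $c>0$, define
$$a=\frac{A(c)}c\in[c/2,u_0],\qquad\delta=\Delta(c)=c(a-c/2),\qquad\eta=\max_{0\le t\le c}\{at-A(t)\}.$$
The nonnegative numbers $\delta$ and $\eta$ measure the departure from $K^{(c)}$ on $[0,c)$. If $c=0$, put $a=\delta=\eta=0$. By (A.2),
$$G(u_0)=\tfrac12(c-u_0)^2+\delta=\tfrac12u_0^2-c(u_0-a).\tag{B.5}$$
We will use the values
$$\kappa\ge M(2.3)>1.332,\qquad\kappa_0:=\Psi(u_0)+(u_0+u_0^3)w(u_0)<1.307.$$

**Step 1: distances below $c$.** Put $a_t=A(t)/t$, so that $0\le a_t\le K(t)<u_0$ on $(0,c)$. By Lemma C.1, almost everywhere on this interval,
$$\frac d{dt}\{t^2\Psi(a_t)\}-2t\Psi(K)=t\big[2\{\Psi(a_t)-\Psi(K)\}-w(a_t)(K-a_t)\big]\ge\beta(tK-A).$$
Integration by parts gives $\int_0^c(tK-A)\,dt=2\int_0^c\{at-A(t)\}dt$. The last integrand is concave, vanishes at both endpoints and has maximum $\eta$, so this quantity is at least $c\eta$. Consequently,
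$$\int_0^{u_0}Q^2w=\int_0^c2t\{\Psi(K)-\Psi(u_0)\}dt\le c^2\{\Psi(a)-\Psi(u_0)\}-\beta c\eta.$$

**Step 2: an affine bound for the remainder.** Let $g(u)=u\Psi(u)$. Then $g''(u)=(u^2-2)w(u)>0$ for $u\ge u_0$. For a locally Lipschitz $H$ on $[u_0,\infty)$ whose derivative grows at most linearly, define
$$\Lambda(H)=\int_{u_0}^\infty(u^2-2uH'+2H)\,w=\int_{u_0}^\infty u^2w+2u_0w(u_0)H(u_0)-2\int_{u_0}^\infty Hg''.\tag{B.6}$$
The second equality is integration by parts. We need two consequences.

- If $H'^2=2H$ almost everywhere, then $\Lambda(H)=\int_{u_0}^\infty(u-H')^2w$.
- Lowering $H$ while keeping $H(u_0)$ fixed increases $\Lambda(H)$.

By (A.3), $Q^2=(u-G')^2\le u^2-2uG'+2G$. Together with Step 1, this gives
$$J\le c^2\{\Psi(a)-\Psi(u_0)\}-\beta c\eta+\Lambda(G).\tag{B.7}$$

**Step 3: the case $c\le u_0$.** Use $G\ge0$ and (B.5) in (B.7). The mean of $w$ over $[a,u_0]$ is at most its mean over $[c/2,u_0]$. Hence
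$$J\le\kappa_0+c(u_0-a)\Big[\int_0^1c\,w\big(\tfrac{(1-y)c}2+yu_0\big)dy-2u_0w(u_0)\Big].$$
For $0<c\le u_0$, the logarithmic derivative of the integrand in $c$ is at least $c^{-1}(1-u_0^2/4)>0$. The integral is therefore at most $2\{\Psi(u_0/2)-\Psi(u_0)\}<0.603$, whereas $2u_0w(u_0)>0.6039$. Thus $J\le\kappa_0<\kappa$.

From now on, $c/2\le u_0<c$.

**Step 4: two bounds on $J$.** Let $G_c(u)=\frac12\operatorname{dist}(u,c\mathbb Z)^2$. Between consecutive multiples of $c/2$, the difference $G-G_c$ is an affine function minus $\int_0^uQ$, and so is concave. It equals $\delta$ at $u_0$, and it is nonnegative at the multiples of $c$. Define
$$\ell(u)=\frac{(c-u)_+}{c-u_0},\qquad\chi(c)=2u_0w(u_0)-2\int_{u_0}^\infty\ell g''=2c\,\frac{\Psi(u_0)-\Psi(c)}{c-u_0},\tag{B.8}$$
$$D_c(\delta)=c^2\{\Psi(c/2)-\Psi(c/2+\delta/c)\}-\chi(c)\delta.$$
The function $D_c$ is concave in $\delta$.

*The first bound.* Concavity of $G-G_c$, together with $G\ge0$, gives $G\ge\frac12(c-u)_+^2+\delta\ell$ on $[u_0,\infty)$, with equality at $u_0$. Also $\Lambda(\frac12(c-u)_+^2)=\int_{u_0}^\infty\max(u,c)^2w$. Substitution in (B.7) yields
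$$J\le R(c)-D_c(\delta)-\beta c\eta,\qquad R(c):=c^2\Psi(c/2)+cw(c)-(c^2-1)\Psi(c).\tag{B.9}$$
The largest possible value of $\delta$ is $\bar\delta=c(u_0-c/2)$, corresponding to $a=u_0$. At that value the minorant just used is nonnegative and equals $u_0^2/2$ at $u_0$. So (B.6) gives
$$R(c)-D_c(\bar\delta)\le\kappa_0.\tag{B.10}$$

*The second bound.* Fix $s\in[0,c]$. Since $at-\eta\le A(t)\le at$ on $[0,c]$,
$$\Delta(s)\ge\tfrac12s(c-s)-\eta,\qquad\Delta(s-c)=\Delta(c-s)\le\tfrac12s(c-s)+\delta.$$
By (2.1), the sequence $\Delta(s+jc)$, $j\ge-1$, has second differences at least $-2\delta$. Summing twice gives, for $k\ge1$,
$$\begin{aligned}\Delta(s+kc)&\ge(k+1)\Delta(s)-k\Delta(s-c)-k(k+1)\delta\\&\ge\tfrac12s(c-s)-(k+1)\eta-k(k+2)\delta\\&\ge\tfrac12s(c-s)-k^2(2\eta+3\delta).\end{aligned}$$
Apply (A.2) at $u=(k+\frac12)c$. Use the last inequality for $t\in[kc,(k+1)c]$, and use $\Delta\ge0$ for all other $t$. This gives
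$$(G-G_c)\big((k+\tfrac12)c\big)\ge-k^2(2\eta+3\delta).$$
Let $\ell_k$ be the symmetric tent of height one on $[kc,(k+1)c]$. By concavity,
$$G\ge G_c+\delta\ell-(2\eta+3\delta)\sum_{k\ge1}k^2\ell_k\quad\text{on }[u_0,\infty),$$
with equality at $u_0$. Since $G_c'^2=2G_c$, we have $\Lambda(G_c)=M(c)-c^2\{\Psi(c/2)-\Psi(u_0)\}$. Now (B.7) yields
$$J\le M(c)-D_c(\delta)-\beta c\eta+(2\eta+3\delta)\,\Omega(c),\tag{B.11}$$
where $\Omega(c)=\sum_{k\ge1}k^2\omega_k(c)$ and
$$\omega_k(c)=2\int\ell_kg''=4\big\{k\Psi(kc)-(2k+1)\Psi((k+\tfrac12)c)+(k+1)\Psi((k+1)c)\big\}.$$

**Step 5: combining the bounds.** Suppose that $J\ge\kappa$. By (B.9), (B.10) and convexity in $\delta$, we have $J\le\max\{R(c),\kappa_0\}$. Lemma C.2(a) then forces $c\in[1.8,2.6]$.

Put $\psi(c)=20c\{\Psi(c/2)-\Psi(c/2+1/20)\}$. Lemma C.2(b) establishes the bounds in Table 1. The last two columns are constants that we choose.

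**Table 1:** Bounds valid throughout each interval.

| $c$ | $\psi\ge$ | $\chi\le$ | $\Omega\le$ | $R\le$ | $M\le$ | $\alpha$ | $\theta$ |
|---|---|---|---|---|---|---|---|
| $[1.8,2]$ | 0.936 | 0.595 | 0.218 | 1.349 | 1.302 | 0.34 | 0.6 |
| $[2,2.1]$ | 0.940 | 0.554 | 0.153 | 1.359 | 1.317 | 0.38 | 0.3 |
| $[2.1,2.3]$ | 0.920 | 0.533 | 0.125 | 1.365 | $\kappa$ | 0.38 | 0 |
| $[2.3,2.6]$ | 0.862 | 0.491 | 0.080 | 1.365 | $\kappa$ | 0.37 | 0 |

For $\delta\le c/20$, concavity gives $D_c(\delta)\ge(\psi-\chi)\delta\ge\alpha\delta$. In every row, therefore,
$$R(c)-D_c(c/20)\le R(c)-\alpha c/20<1.332.$$
By (B.9), (B.10) and convexity, $\delta\in[c/20,\bar\delta]$ is impossible. Thus $\delta<c/20$.

Add $\theta$ times (B.9) to $1-\theta$ times (B.11):
$$J\le\theta R+(1-\theta)M-\{\alpha-3(1-\theta)\Omega\}\delta-\{\beta c-2(1-\theta)\Omega\}\eta.$$
Both expressions in braces are strictly positive in every row. In the first two rows, $\theta R+(1-\theta)M<1.331$, which contradicts $J\ge\kappa$. Hence $c\in[2.1,2.6]$, $\delta=\eta=0$ and $J=M(c)=\kappa$. This proves the inequality.

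When $\delta=\eta=0$, we have $\Delta(s)=\Delta(s-c)=s(c-s)/2$ for $s\in[0,c]$. By (2.1), all second differences of step $c$ vanish. So $\Delta$ is $c$-periodic, and $K=K^{(c)}$. Applied to lattice functions, this also shows that every maximizer of $M$ lies in $[2.1,2.6]$. Uniqueness follows from Lemma C.2(c). ∎

### B.5 Proof of Theorem 2.2

Apply Propositions 2.1 and 2.2 to any subsequence of nearly maximizing populations. Theorem 2.1 gives the upper bound in (2.2). Proposition 2.3, with $f=f_0$ and $c=c_*$, gives the lower bound. The characterization follows by applying the equality case of Theorem 2.1 to every subsequential limit.

For i.i.d. outcomes with variance $\sigma^2$, conditioning on $\boldsymbol b$ shows that the ratio of risks is $\mathbb E\{S^2r_N(\boldsymbol b)\}/\sigma^2$, where the product is taken as zero if $S=0$. Since $\mathbb ES^2=\sigma^2$, this is at most $\sup_{\boldsymbol b}r_N(\boldsymbol b)$. For the rounded versions of $f_0$, we have $\sigma^2\to1$ and $S\to1$ in probability. Proposition 2.3 and Fatou's lemma give the matching lower bound. ∎

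### B.6 Proof of Theorem 2.3

Let $\varphi(t)=t^p$. For $p\le1$ and admissible $K$, concavity and (A.3) give
$$J_p(K)-\mathbb E|\xi|^p\le\int_0^\infty(Q-u)\varphi'w=-\int_0^\infty G'\varphi'w=\int_0^\infty G\,(\varphi'w)'\le0.$$
The boundary terms vanish because $0\le G\le u^2/2$. Since $J_p(K^{(c)})\to\mathbb E|\xi|^p$ as $c\to0$, Propositions 2.1–2.3 give the first claim.

For $p>1$, let $x=K^{(c)}(t)$, the midpoint of the lattice cell containing $t$. Then
$$J_p(K^{(c)})-\mathbb E|\xi|^p=\int_0^\infty\varphi'(x)\{\Psi(x)-\Psi(t)\}dt+\int_0^\infty\{\varphi'(t)-\varphi'(x)\}\{\Psi(x)-\Psi(t)\}dt.$$
Divide by $c^2$ and let $c\to0$. By the midpoint rule on each cell, the first term tends to $\frac1{24}\int\varphi'w'=-\frac1{24}\int\varphi''w$. The second integrand is nonnegative. Taylor expansion on compact subsets of $(0,\infty)$ shows that the second term has lower limit at least $\frac1{12}\int\varphi''w$. Since $0<\int\varphi''w<\infty$, the difference is positive for small $c$. Propositions 2.2 and 2.3 finish the proof. ∎

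### B.7 Proof of Theorem 3.1

Let $\boldsymbol\zeta=P\boldsymbol Z-(m/N)\boldsymbol 1$. It lies in the range of $P$, so $\zeta_i^2\le P_{ii}\|\boldsymbol\zeta\|^2$. Also $\mathbb E\|\boldsymbol\zeta\|^2=(d_N-1)mn/\{N(N-1)\}$. Hence $\epsilon_N:=2\max_i|\zeta_i|\to0$ in probability, and $\epsilon_N$ does not depend on $\boldsymbol b$.

For a treated $i$ and a control $j$,
$$e_i(\tau')-e_j(\tau')=\tilde b_i-\tilde b_j-(\tau'-\tau)(1-\zeta_i+\zeta_j).$$
When $\epsilon_N<1/2$, the count is therefore monotone, and
$$\hat\tau^R_{\rm adj}-\tau=\operatorname{median}\Big\{\frac{\tilde b_i-\tilde b_j}{1-\zeta_i+\zeta_j}:Z_i=1,\ Z_j=0\Big\}.$$
Each difference $x=\tilde b_i-\tilde b_j$ is replaced by a number between $x-2\epsilon_N|x|$ and $x+2\epsilon_N|x|$. Both bounds increase with $x$, so they also hold for the order statistics. By (B.3), the central order statistics are $O_P(V_N^{1/2})$, uniformly in $\boldsymbol b$.

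Thus $\hat\tau^R_{\rm adj}$ differs by a uniform $o_P(V_N^{1/2})$ from the unadjusted estimator for the population $\tilde{\boldsymbol b}$. The truncated loss is bounded and Lipschitz, so Theorem 2.2 gives the inequality. Sharpness already holds when $X$ is the constant column, by Theorem 2.2 and (B.3). ∎

### B.8 Proof of Theorem 4.1

By Proposition 2.1, (B.3) and (B.4), it suffices to bound $\mathbb E\tilde Q(\xi)^2$ for admissible $K$, where $\tilde Q(x)=\int_{-L}^LQ(x+y)\pi_L(y)\,dy$. This function is odd and nondecreasing.

Extend $G$ evenly and put $\Gamma(x)=\int_0^xG$, which is also odd and nondecreasing. For $x\ge0$, integration by parts and (A.3) give
$$0\le\tilde Q(x)=x+\frac{2\Gamma(x)+\Gamma(L-x)-\Gamma(L+x)}{L^2}\le x+\frac{x^3}{3L^2}.$$
Squaring and taking expectations proves the upper bound. For $K^{(c)}$ we have $|\tilde Q(x)-x|\le c/2$, and letting $c\to0$ proves the lower bound. A diagonal argument gives $L_N$. ∎

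## C Some technical lemmas

**Lemma C.1.** *For $0\le x\le u\le7/4$,*
$$2\{\Psi(x)-\Psi(u)\}-w(x)(u-x)\ge\tfrac14w(1)(u-x).$$

*Proof.* Suppose that $x<u$. By the error formula for the trapezoidal rule, the left side divided by $u-x$ is
$$w(u)-\int_x^u\frac{y-x}{u-x}(u-y)w''(y)\,dy.$$
Here $w''(y)=(y^2-1)w(y)$. If $u\le1$, the display is at least $w(u)\ge w(1)$. If $u>1$, it is at least
$$w(u)-\int_1^u(u-y)w''(y)\,dy=w(1)+(u-1)w'(1)=(2-u)w(1)\ge\tfrac14w(1).\qquad∎$$

**Lemma C.2.**

*(a) $R(c)<1.332$ for positive $c\notin[1.8,2.6]$.*

*(b) The bounds in Table 1 hold.*

*(c) $M$ has at most one critical point in $[2.1,2.6]$.*

*Proof.* We reduce each statement to finitely many evaluations of the normal density and distribution function. The values quoted are rounded to the digits shown and can be checked against a six-place normal table.

*The function $R$.* Differentiation gives
$$R'(c)=2c\{\Psi(c/2)-\Psi(c)\}-\tfrac12c^2w(c/2)=c^2w(c/2)\Big\{\int_1^2e^{-c^2(y^2-1)/8}dy-\tfrac12\Big\}.$$
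So $R$ increases and then decreases, and $R'(c)/c^2$ decreases while it is positive. At $c=1.8,\ 2,\ 2.1,\ 2.2,\ 2.6$, the values of $R$ are
$$1.3160,\quad1.3487,\quad1.3582,\quad1.3626,\quad1.3257.$$
Also $R'(2.2)=0.017$ and $R'(2.3)=-0.037$. The maximum thus lies in $(2.2,2.3)$, where $R'<0.02$, and so $R<1.365$ everywhere. This proves (a) and the column for $R$.

*The function $\psi$.* It is log-concave, since the normal probability of a sliding interval is log-concave in its position. Its minimum on an interval is therefore at an endpoint. Its values at $1.8,\ 2,\ 2.1,\ 2.3,\ 2.6$ are
$$0.9363,\quad0.9437,\quad0.9402,\quad0.9202,\quad0.8624.$$

*The function $\chi$.* By (B.8) it decreases in $c$, because $\ell$ increases in $c$ and $g''>0$. Its values at $1.8,\ 2,\ 2.1,\ 2.3$ are
$$0.5946,\quad0.5539,\quad0.5327,\quad0.4907.$$

*The function $\Omega$.* For $c\ge1.8$ and $k\ge1$,
$$\omega_k'(c)\le-4k^2w(kc)\big(1-\tfrac92e^{-5c^2/8}\big)<0,$$
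so $\Omega$ decreases. Further, $\omega_k\le4k\Psi(kc)$, and $\Psi(kc)\le e^{-(k^2-4)c^2/2}\Psi(2c)$ for $k\ge2$. These give
$$\Omega(c)\le4\Psi(c)-12\Psi(3c/2)+41\Psi(2c).$$
At $1.8,\ 2,\ 2.1,\ 2.3$, the right side equals
$$0.2173,\quad0.1522,\quad0.1244,\quad0.0792.$$

*The function $M$.* Put $q(x)=2\Psi(x)-xw(x)$. Then
$$M'(c)/c=\sum_{k\ge0}(2k+1)\,q\big((k+\tfrac12)c\big),\qquad q'(x)=(x^2-3)w(x),\qquad q''(x)=x(5-x^2)w(x).$$
On each of $[1.8,2]$ and $[2,2.1]$, the term $k=0$ is smallest at the right endpoint, and all other terms are smallest at the left endpoint. The resulting lower bounds on $M'(c)/c$ exceed $0.150-0.128$ and $0.104-0.064$, respectively. Thus $M$ increases on $[1.8,2.1]$. The values $M(2)=1.3017$ and $M(2.1)=1.3169$ complete (b).

Finally, on $[2.1,2.6]$, the sign of $q''$ gives
$$\Big(\frac{M'(c)}c\Big)'\le\tfrac12q'(1.3)+\sum_{k\ge1}\frac{(2k+1)^2}2\,q'\big(2.1(k+\tfrac12)\big)<-0.22+0.18<0.$$
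This proves (c). ∎
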